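# The Value of a Memory State in Maximum State Entropy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-trial maximum state entropy exploration, an agent maximizes the expected entropy of the states it visits along one trajectory. Mutti, De Santi and Restelli (2022) showed that this objective calls for non-Markovian policies, and suggested recurrent policies as a practical substitute. We determine how much the substitute can lose. Consider time-invariant policies with $M$ memory states, in environments with $S$ states whose diameter is at most a $1/\log S$ fraction of the horizon. We construct an environment in which every such policy misses the optimal entropy by $\frac{\log S}{24M}-O(\log 2M)$. Then, we prove that a loss of $\frac{\log S}{M-3}+O(\log\log S)$ is always achievable. Thus, in the worst case, any fixed memory loses a constant fraction of the entropy, and losing only $\varepsilon\log S$ takes $\log_2(1/\varepsilon)\pm O(1)$ bits, however large the environment. Without the condition on the diameter, strictly more memory is needed, but $\Theta(\log(1/\varepsilon))$ bits remain necessary and sufficient.

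## 1. Introduction

*Maximum State Entropy* (MSE) exploration (Hazan et al., 2019) asks an agent to spread its visits evenly over a reward-free environment. The original objective is the entropy of the expected state visitation frequency, for which Markovian policies suffice. Mutti et al. (2022) considered the expected entropy of the frequency realized in a single trial. They showed that history matters for this objective, and that the optimization is hard. Their discussion proposes to compress the history, for instance with a recurrent policy, and it leaves the role of stationarity to future work.

A recurrent policy applies the same rule at every step. All it knows about the past, including how much time has elapsed, must fit in its memory. In this paper, we ask how far the separation of Mutti et al. extends to such policies. How much entropy can be lost with $M$ memory states?

As an illustration, consider a hall with many long dead-end corridors. A stationary policy cannot tell whether it is walking into a corridor or out of it, so it retraces its steps many times. One bit of memory solves the problem. Now replace each cell of each corridor with a smaller building of the same kind, entered at a random point, and repeat. The agent has to carry its outer direction through an inner building while exploring it. One might expect each level of nesting to cost one bit, and other environments to cost much more. We show that a level costs one memory *state*, and that nested buildings are a worst case up to constant factors.

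More precisely, among environments with at most $S$ states and horizons $T$ such that the diameter is at most $T/\log S$, the worst-case regret of the best $M$-state policy is

$$
\Theta\!\left(\frac{\log S}{M}\right)\qquad\text{for all }1\le M\le \frac{c\log S}{\log\log S},
$$

where $c>0$ is a universal constant. For scale, no policy has entropy above $\log S$. To our knowledge, neither direction was known. The closest result is that of Rohwedder and Zenklusen (2026), whose policies approximate submodular objectives within a factor $O(T^\varepsilon)$ using the time index and $O(1/\varepsilon)$ remembered environment states. For the entropy objective, our policies lose $\varepsilon\log S$ with $\log_2(1/\varepsilon)+O(1)$ bits in total.

The paper proceeds as follows. First, in Section 3, we construct the nested environment and derive the lower bound. Then, in Section 4, we give the matching upper bound. In Section 5, we remove the condition on the diameter, and in Section 6 we discuss what remains open. Appendix A covers related work, and Appendix B contains the missing proofs.

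## 2. Preliminaries

We write $[n]=\{0,\dots,n-1\}$, $a_+=\max\{a,0\}$, and $\oplus$ for concatenation. Logarithms are natural. The constants $c,C>0$, and those hidden in $O(\cdot)$, are universal.

**Controlled Markov Process.** A Controlled Markov Process (CMP) $\mathcal M=(\mathcal S,\mathcal A,P,\mu)$ has finite state and action spaces, a transition model $P(s'|s,a)$, and an initial distribution $\mu$. Throughout, $S\ge3$ is an upper bound on $|\mathcal S|$. The *diameter* $D\in[0,\infty]$ is the maximum over $s,s'$ of the least expected time in which a policy can reach $s'$ from $s$.

**Finite-Sample Objective.** For a sequence of states $h$, let $N_s$ be the number of occurrences of $s$, and let $d_h(s)=N_s/|h|$. Given a horizon $T$, the objective of Mutti et al. (2022) is

$$
\mathcal E(\pi)=\mathbb E_\pi\big[H(d_h)\big],\qquad h=(s_0,\dots,s_{T-1}),
$$

where $H$ is the Shannon entropy. We denote by $\mathcal E^*$ its maximum over all policies, which may use the whole history and private randomness.

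**Policies with Finite Memory.** An *$M$-state policy* keeps a memory state $m_t\in[M]$. It draws $m_0$ given $s_0$, the action $a_t$ given $(s_t,m_t)$, and $m_{t+1}$ given $(s_t,m_t,a_t,s_{t+1})$. These rules may depend arbitrarily on $\mathcal M$ and $T$, but not on $t$. Hence, the *configuration* $(s_t,m_t)$ is a time-homogeneous Markov chain. The case $M=1$ gives the stationary Markovian policies, and $M=2^b$ covers every recurrent policy with $b$ bits of internal state.

**Regret.** We study

$$
\mathcal R_M(\mathcal M,T)=\mathcal E^*-\max\{\mathcal E(\pi):\pi\text{ is an $M$-state policy}\}.
$$

## 3. Fixed Memory: A Constant Fraction of the Entropy Is Lost

**Theorem 3.1 (Lower Bound).** *For all $S\ge3$ and $M\ge1$, there are a CMP with at most $S$ states and a horizon $T$ such that $D\le T/\log S$ and*

$$
\mathcal R_M(\mathcal M,T)\ \ge\ \frac{\log S}{24M}-2\log M-C .
$$

The intuition is that each part of the environment has a *rank*, which counts the memory states that the policy can carry through it. To explore a building well, the policy needs the parts inside it to have a strictly larger rank than the building itself. Ranks lie between $1$ and $M$, so this cannot happen at $M$ consecutive levels.

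### 3.1. The Nested Environment

Let $\kappa\ge M$ be an integer larger than a universal constant. A *spider* is a tree formed by a center and $\kappa$ legs of $\kappa^4$ edges each. Set

$$
B=\kappa^5,\qquad W=\kappa^{19},\qquad g=BW=\kappa^{24},\qquad T=g^M .
$$

Let $V$ be the vertex set of $W$ disjoint spiders. This graph has $g$ edges and $|V|=g(1+1/B)$ vertices, so $|V|^i\le e\,g^i$ for $i\le M$. Let $\omega(x)=\deg(x)/(2g)$.

The CMP has a state $v$, called a *hub*, for every word $v$ over $V$ of length at most $M$. It also has a state $\hat v$, called a *gate*, for every such nonempty word. The empty word is the *root* and is the initial state. Hubs of length $M$ are *leaves*, and the words $vx$ with $x\in V$ are the *children* of $v$. There are at most $11g^M$ states. With $q_0=0$ and $q_i=g^{i-M}$ for $1\le i\le M$, the transitions are as follows.

- A non-leaf hub $v$ leads to $vx$ with $x\sim\omega$. At the root only, the agent may instead jump to any state it chooses.
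- At a gate $\widehat{vx}$, the agent chooses a neighbor $x'$ of $x$ and goes to $vx'$.
- At a leaf $z$, the environment draws $U$ uniformly from $(0,1]$. If $q_{i-1}<U\le q_i/B$, the next state is the hub $z_1\cdots z_{i-1}$. If $q_i/B<U\le q_i$, it is the gate of $z_1\cdots z_i$.

Actions have no other effect. The jumps serve only to make the diameter small.

### 3.2. Regret Analysis

First, a policy that follows a depth-first tour at every level rarely repeats itself.

**Lemma 3.2.** *In the nested environment, $\mathcal E^*\ge\log T-\log M-O(1)$.*

Now fix an $M$-state policy. For a word $v$, let $\mathcal S_v$ contain the hubs and gates of all its strict extensions. An *excursion below $v$* is a maximal time interval spent in $\mathcal S_v$. A *visit to $v$* is a maximal interval spent in $\{v\}\cup\mathcal S_v$.

An excursion below a word $v$ of length $i-1$ ends at the first draw $U\le q_i/B$. If $v$ is not the root, the excursion then returns to the hub $v$ with probability $1-1/W$, and otherwise the visit to $v$ ends as well. During the excursion, the $i$-th letter performs a walk on one spider. We call its steps *moves*. From any configuration, the expected number of remaining moves is at most $B$.

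For $1\le|v|<M$, let $Q_v(m,m')$ be the probability that the excursion started from $(v,m)$ returns to $(v,m')$. Let $Q_{v,x}(m,m')$ be the same probability given that the first child is $vx$. Thus $Q_v=\sum_x\omega(x)Q_{v,x}$.

**Definition 3.3 (Rank).** For $1\le|v|<M$, let $R_v\subseteq[M]$ be a smallest set such that

$$
\text{for every }m\in[M]\text{ there is }m'\in R_v\text{ with }Q_v(m,m')\ge\kappa^{-13}. \tag{1}
$$

The set $[M]$ satisfies (1), since the rows of $Q_v$ sum to at least $1/2$. For a leaf, set $R_v=[M]$. The configurations in $\{v\}\times R_v$ are the *anchors* of $v$, and $r(v)=|R_v|$ is its *rank*. The root has rank $1$.

A child $vx$ of a nonempty word $v$ is *exceptional* if some pair $m,m'$ has both $Q_v(m,m')<\kappa^{-13}$ and $Q_{v,x}(m,m')\ge\kappa^{-10}$. The root has no exceptional children. A child $u$ of $v$ is *tight* if it is not exceptional and $r(u)\le r(v)$.

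**Lemma 3.4.** *Let $v$ be a word of length less than $M$.*

1. *At most $2g/\kappa$ children of $v$ are exceptional.*
2. *A visit to a child $u$ that starts at the hub $u$ misses all anchors of $u$ with probability at most $\kappa^{-6}$.*
3. *If $u$ is tight, the probability of passing from one anchor of $u$ to a given different one, before the excursion below $v$ ends, is less than $\kappa^{-7}$.*

Thus, during one excursion, the agent typically has the same memory every time it returns to a tight child. As far as these children are concerned, it is a stationary walker, which cannot cross a leg quickly in both directions.

**Lemma 3.5.** *From any starting configuration, the walk of an excursion below $v$ meets $O(\kappa^4)$ distinct tight children in expectation.*

*Proof of Theorem 3.1.* Every word of length $M$ has an exceptional or tight prefix. Otherwise, the rank would increase strictly $M$ times, starting from $1$, and would exceed $M$.

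By Lemma 3.4, at most $M(2g/\kappa)|V|^{M-1}=O(MT/\kappa)$ words of length $M$ have an exceptional prefix. The expected number of excursions below words of length $i-1$ that begin before time $T$ is at most $1+Tq_i/B\le2g^i/B$. Hence, by Lemma 3.5, the expected number of words of length $M$ that have a tight prefix of length $i$, and whose hub or gate is reached, is at most

$$
\frac{2g^i}{B}\cdot O(\kappa^4)\cdot|V|^{M-i}=O(T/\kappa).
$$

Shorter words account for $O(g^{M-1})$ states. The policy therefore reaches $O(MT/\kappa)$ distinct states in expectation. Entropy is at most the logarithm of the support size, so Jensen's inequality and Lemma 3.2 give

$$
\mathcal R_M(\mathcal M,T)\ge\log\kappa-2\log M-O(1).
$$

Choose $\kappa=\lfloor(S/11)^{1/(24M)}\rfloor$. If $\kappa$ is smaller than $M$ or than the required constant, the claimed bound is nonpositive and a one-state CMP suffices. Otherwise, the display proves the claimed bound.

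It remains to check the diameter. From any state, a leaf is reached in $O(M)$ steps, and each draw leads to the root with probability $W/T$. Hence $D=O(MT/\kappa^{19})$. This is at most $T/\log S$, because $M\le\kappa$ and $\log S=O(\kappa^2)$. ∎

## 4. Growing Memory: The Loss Vanishes at the Same Rate

We now show that no construction can improve on Theorem 3.1 by more than a constant factor and an additive $O(\log\log S)$.

**Theorem 4.1 (Upper Bound).** *For every CMP with at most $S$ states, every horizon $T$, and every $M\ge4$,*

$$
\mathcal R_M(\mathcal M,T)\ \le\ \Big(\frac1{M-3}+\frac{2D}{T}\Big)\log S+C\log\log S .
$$

Together with Theorem 3.1 and the trivial bound $\mathcal R_M\le\log S$, this gives the following.

**Corollary 4.2.** *Among CMPs with at most $S$ states and horizons with $D\le T/\log S$, the worst-case regret is $\Theta((\log S)/M)$ for $1\le M\le c\log S/\log\log S$. For fixed $\varepsilon\in(0,1)$ and large $S$, guaranteeing regret at most $\varepsilon\log S$ requires at least $1/(25\varepsilon)$ memory states, and $\lceil1/\varepsilon\rceil+4$ suffice.*

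### 4.1. Compressing a Policy

The main step concerns *episodes*, that is, trajectories $h=(s_0,\dots,s_{L-1})$ of independent geometric length, with $\Pr(L>t)=(1-\beta)^t$. The *occupancy* $x(s,a)$ is the expected number of times that $(s,a)$ is played in an episode. Write $F(h)=|h|\,H(d_h)$, so that $\beta\,\mathbb E[F(h)]$ is the average entropy of an episode, weighted by its length.

It is classical that a stationary policy can match the occupancy of any policy. The next theorem shows that a few memory states also preserve most of the single-trial entropy.

**Theorem 4.3 (Compression).** *Let $\beta\in(0,1)$, and let $\ell$ be an integer with $1\le\ell\le\lceil3\log S\rceil$. For every initial distribution and every policy $\pi$, there is an $(\ell+1)$-state policy $\pi'$ with exactly the same occupancy and*

$$
\beta\,\mathbb E_{\pi'}[F(h)]\ \ge\ \beta\,\mathbb E_\pi[F(h)]-\frac{\log S}{\ell}-C\log\log S .
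$$

*Proof Sketch.* We sample nested sets of landmarks, each sparser than the previous one by a factor $S^{1/\ell}$. Memory state $j$ runs a stationary rule that replaces the stretch of $\pi$ between landmarks of levels $j-1$ and $j$. These trips take a small fraction of the time, so they need not explore well themselves. This is why a level costs one memory state rather than one bit. The rest of the occupancy is played in memory state $0$. Seen from there, each trip is a single long jump, and these jumps limit the number of returns to a typical state. The complete proof is in Appendix B.2. ∎

To obtain Theorem 4.1, we compress a random short piece of an optimal trajectory and play it repeatedly. Two more memory states steer the agent to the starting distribution of that piece.

## 5. Arbitrary Diameter: Keeping Time Matters

When some decisions cannot be undone, the memory also has to tell the agent when to take them. This changes the rate, but the required memory is still independent of the size of the environment.

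**Theorem 5.1.** *For all $S\ge3$ and $M\ge1$, the supremum over all horizons and all CMPs with at most $S$ states satisfies*

$$
c\,\frac{\log S}{\sqrt M}-C\ \le\ \sup_{\mathcal M,T}\mathcal R_M(\mathcal M,T)\ \le\ C\Big(\frac{\log S}{M^{1/3}}+\log\log S\Big).
$$

*Proof Sketch.* For the lower bound, the agent must enter a one-way corridor halfway through the trial, and an $M$-state chain measures time with relative error $\Omega(M^{-1/2})$. For the upper bound, we cut an optimal trajectory into $\ell^2$ episodes, compress each one, and store the index of the current episode. See Appendix B.3. ∎

For fixed $\varepsilon$ and large $S$, regret $\varepsilon\log S$ therefore takes between $2\log_2(1/\varepsilon)-O(1)$ and $3\log_2(1/\varepsilon)+O(1)$ bits.

## 6. Discussion and Conclusion

**Recurrent Policies.** The advantage of history identified by Mutti et al. (2022) persists against every fixed memory, and it can be a constant fraction of the largest possible entropy. At the same time, a handful of bits makes that fraction small. In particular, the policy does not need to store visit counts, or even the identity of one past state.

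**Computation.** Our upper bounds start from an optimal policy. They show that good small policies exist, and they do not give an efficient way to find them.

**Open Questions.** We have not determined the leading constant in Corollary 4.2, nor the exponent in Theorem 5.1, which lies between $1/3$ and $1/2$. Our bounds also do not resolve regrets below the order of $\log\log S$.

## References

- Aldous, D. and Shepp, L. The least variable phase type distribution is Erlang. *Stochastic Models*, 3, 1987.
- Altman, E. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- Carne, T. K. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 1985.
- Chen, F., Lovász, L., and Pak, I. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- Diaconis, P., Holmes, S., and Neal, R. M. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 10, 2000.
- Gaudillière, A. and Landim, C. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Related Fields*, 158, 2014.
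- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.
- Jain, A. K., Lehnert, L., Rish, I., and Berseth, G. Maximum state entropy exploration using predecessor and successor representations. arXiv:2306.14808, 2023.
- Laroche, R., Tachet des Combes, R., and Buckman, J. Non-Markovian policies occupancy measures. arXiv:2205.13950, 2022.
- Mutti, M., De Santi, R., and Restelli, M. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022. arXiv:2202.03060.
- Mutti, M., De Santi, R., De Bartolomeis, P., and Restelli, M. Convex reinforcement learning in finite trials. *JMLR*, 24, 2023.
- O'Cinneide, C. A. Phase-type distributions and majorization. *Ann. Appl. Probab.*, 1(2):219–227, 1991.
- Prajapat, M., Mutný, M., Zeilinger, M. N., and Krause, A. Submodular reinforcement learning. *ICLR*, 2024.
- Pugh, W. Skip lists: a probabilistic alternative to balanced trees. *Commun. ACM*, 33, 1990.
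- Rohwedder, L. and Zenklusen, R. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
- Rollik, H. A. Automaten in planaren Graphen. *Acta Informatica*, 13, 1980.
- Santos, P. P., Sardinha, A., and Melo, F. S. Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782, 2025.
- Thorup, M. and Zwick, U. Approximate distance oracles. *J. ACM*, 52, 2005.
- Varopoulos, N. Th. Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 1985.

## Appendix A. Related Work

Mutti et al. (2022) introduced the finite-sample MSE objective, and Mutti et al. (2023) extended the distinction between finite and infinite trials to convex objectives. Santos et al. (2025) give a discounted single-trial problem that strictly separates stationary, Markovian, and non-Markovian policies. Jain et al. (2023) learn single-trajectory exploration policies with recurrent networks. These works do not quantify the loss as a function of the memory size.

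Prajapat et al. (2024) study submodular trajectory objectives. For these, Rohwedder and Zenklusen (2026) compute $O(\log T)$-approximate policies whose decisions depend on $O(\log T)$ earlier points of the trajectory, and $O(T^\varepsilon)$-approximate policies that depend on $O(1/\varepsilon)$ of them. Their results are algorithmic and cover all monotone submodular objectives. Ours concern the entropy alone, charge for the clock, count individual memory states, and include a matching lower bound.

### A.1. Origins of the Techniques

Lemma B.1 is the classical occupancy construction (Altman, 1999; see also Laroche et al., 2022). The use of extra states to suppress diffusive behavior comes from lifted Markov chains (Diaconis et al., 2000; Chen et al., 1999). Nested random landmarks appear in skip lists and distance oracles (Pugh, 1990; Thorup and Zwick, 2005). Bounding the returns of a nonreversible chain through its Dirichlet form is standard (see Gaudillière and Landim, 2014). Recursive traps for finite automata appear in graph exploration (Rollik, 1980). The optimality of Erlang clocks is due to Aldous and Shepp (1987) and O'Cinneide (1991).

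## Appendix B. Missing Proofs

We use two published results.

**Carne–Varopoulos Bound** (Carne, 1985; Varopoulos, 1985). Let $K$ be an irreducible stochastic matrix, reversible with respect to $\rho$. If $x,y$ are at distance $w$ in its transition graph, then $K^n(x,y)\le2\sqrt{\rho(y)/\rho(x)}\,e^{-w^2/(2n)}$.

**Erlang Majorization** (O'Cinneide, 1991). Let $Y$ be the almost surely finite absorption time of a continuous-time Markov chain started among $n$ transient states. Let $Z$ be a sum of $n$ i.i.d. exponential variables with $\mathbb EZ=\mathbb EY$. Then $\mathbb Ef(Y)\ge\mathbb Ef(Z)$ for every convex $f$.

### B.1. Proofs of Section 3

**Proof of Lemma 3.2.** Fix a cyclic depth-first tour of each spider. It has $2B$ positions, and a vertex $x$ occupies $\deg(x)$ of them. The policy never jumps, and it keeps one tour position for each letter. When a letter is resampled from $\omega$, the policy chooses uniformly among the positions of the new vertex. At a gate, it advances one position. Given the draws $U$, the letters evolve independently, and each position is uniform over all $2g$ possibilities.

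Two independent samples from $\omega$ agree with probability

$$
\chi\le\frac{W(4B+\kappa^2)}{4g^2}\le\frac{1+\kappa^{-3}}g,
$$

so $\chi^j\le e\,g^{-j}$ for $j\le M$. Let $\rho_l$ be the probability that advancing a uniform position $l$ times leads to the same vertex. This sequence has period $2B$, and $\sum_{l=1}^{2B}\rho_l=\sum_x\omega(x)\deg(x)\le3$.

Let $Z_1,Z_2,\dots$ be the successive leaves. We claim that $\sum_{n=1}^T\Pr(Z_{k+n}=Z_k)=O(M)$ for every $k$. A draw *touches* letter $i$ if $U\le q_i$. Split the sum according to the smallest index $i$ touched by the $n$ intervening draws. All later letters have then been resampled.

- Suppose letter $i$ has been resampled too. The leaves agree with probability $\chi^{M-i+1}$. The expected number of $n\le T$ for which no earlier letter has been touched is at most $g^{M-i+1}$. The contribution is $O(1)$.
- Suppose letter $i$ has only advanced, exactly $l\ge1$ times. The leaves agree with probability $\rho_l\chi^{M-i}$, and the expected number of such $n$ is at most $(1-1/B)^l/q_i$. Summing over $l$ gives at most $3e/(1-e^{-2})$.

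This proves the claim. The gate of a leaf is visited at most as often as the leaf. Hence $\mathbb E\sum_sN_s^2=O(MT)$, where the sum ranges over states whose word has length $M$. As $\log N\le\log M+N/M$, these states contribute at most $\log M+O(1)$ to $\mathbb E[\frac1T\sum_sN_s\log N_s]$.

The expected time spent in the other states is $O(MT/B)$, so they contribute $O(M\log T/B)=O(1)$. The result follows from $H(d_h)=\log T-\frac1T\sum_sN_s\log N_s$. ∎

**Proof of Lemma 3.4.** *Part 1.* Fix a pair with $Q_v(m,m')<\kappa^{-13}$. By Markov's inequality, the letters $x$ with $Q_{v,x}(m,m')\ge\kappa^{-10}$ have $\omega$-mass at most $\kappa^{-3}$. There are at most $\kappa^2$ pairs, and every letter has mass at least $1/(2g)$.

*Part 2.* The claim is trivial for a leaf. Otherwise, each excursion below $u$ returns to an anchor with probability at least $\kappa^{-13}$. So at most $\kappa^{13}$ excursions start, in expectation, before an anchor is reached or the visit ends. Each of them ends the visit with probability $\kappa^{-19}$.

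*Part 3.* Suppose that the passage from $(u,m_1)$ to $(u,m_2)$ has probability at least $\kappa^{-7}$, for distinct $m_1,m_2\in R_u$. Then $r(v)\ge r(u)\ge2$, so $v$ is not the root. Let $R'=R_u\setminus\{m_1\}$. For each $m'\in R'$, choose $f(m')\in[M]$ such that, from $(u,m')$, the excursion below $v$ returns to $(v,f(m'))$ with probability at least $1/(2M)$.

Write $u=vx$. Start from any $(v,m)$ and condition on the first child being $u$. By Part 2 and the supposition, the excursion hits $\{u\}\times R'$ with probability at least $\kappa^{-7}/2$. By the strong Markov property, some $m'\in R'$ then satisfies

$$
Q_{v,x}(m,f(m'))\ge\frac{\kappa^{-7}}{2M}\cdot\frac1{2M}\ge\kappa^{-10}.
$$

Since $u$ is not exceptional, $Q_v(m,f(m'))\ge\kappa^{-13}$. Thus $f(R')$ satisfies (1) and has at most $r(u)-1<r(v)$ elements, a contradiction. ∎

**Proof of Lemma 3.5.** The walk stays on one spider, so it meets at most $B+1$ children. Events of probability $O(1/\kappa)$ therefore contribute $O(\kappa^4)$. We discard three such events.

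The first is that some visit following a move misses its anchors. By Lemma 3.4, its probability is at most $B\kappa^{-6}$. The second is that two different anchors of some tight child are hit. Applying Lemma 3.4 at the first anchor hit of each child bounds its probability by $(B+1)M\kappa^{-7}$.

For the third event, let $w=\kappa^3$, and fix a leg with more than $w$ tight children. Let $u_0,\dots,u_w$ be the first $w+1$ of them, counted from the center. Record the first configuration that is an anchor of some $u_l$. After that, record the configuration whenever it is an anchor whose index $l$ differs from that of the last record. Until the excursion ends, the records form a Markov chain. From any configuration, their expected number is at most $B+1$.

A *labeling* $\zeta=(\zeta_0,\dots,\zeta_w)$ selects one anchor of each $u_l$. An *outward $\zeta$-crossing* is a run of consecutive records that:

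- starts at $\zeta_0$ and ends on its first arrival at index $w$;
- uses only anchors of $\zeta$, and changes the index by $\pm1$ at each step;
- has at most $B$ steps.

Let $A_\zeta$ be its probability from $\zeta_0$. Define inward crossings and their probability $A'_\zeta$ symmetrically. A crossing determines its labeling, and there are at most $M$ starting anchors. Hence $\sum_\zeta A_\zeta\le M$ and $\sum_\zeta A'_\zeta\le M$.

Suppose that $A_\zeta A'_\zeta>0$. Keep only the transitions of the record chain between adjacent anchors of $\zeta$, and add self-loops to make the matrix stochastic. The result is an irreducible birth-and-death chain, which is reversible. We apply the Carne–Varopoulos bound in both directions and sum over at most $B$ lengths. The stationary weights cancel, and

$$
A_\zeta A'_\zeta\le4B^2e^{-w^2/B}=4B^2e^{-\kappa}.
$$

By the Cauchy–Schwarz inequality,

$$
\sum_\zeta A_\zeta A'_\zeta\le2Be^{-\kappa/2}\sum_\zeta\sqrt{A_\zeta A'_\zeta}\le2BMe^{-\kappa/2}.
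$$

The third event is that some leg has an outward crossing followed, possibly later, by an inward crossing with the same labeling. We sum over legs and starting records and use the strong Markov property. Its probability is at most $\kappa(B+1)^2\cdot2BMe^{-\kappa/2}=O(1/\kappa)$.

Assume that none of the three events occurs. Consider a leg that contains neither endpoint of the walk and on which more than $w$ tight children are met. The walk enters this leg, reaches $u_w$, and eventually leaves. Every visit to a given $u_l$ hits an anchor, always the same one. So the records use a single labeling, change the index by $\pm1$, and go from $0$ to $w$ and back. As the third event does not occur, the walk makes more than $B$ moves into vertices of this leg.

If $X$ is the total number of moves, the number of tight children met is therefore at most $1+\kappa w+(2+X/B)\kappa^4$. Since $\mathbb EX\le B$, the result follows. ∎

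### B.2. Proofs of Section 4

Set $\Lambda=\lceil3\log S\rceil$. Fix $\gamma\in(0,1]$ and a cemetery symbol $\dagger$.

A *trip* starts at a random point $c\in\mathcal S\cup\{\dagger\}$, acts according to any rule, and may stop at any state before acting. The rule may use the history and private randomness correlated with $c$. After each action, the trip is killed with probability $1-\gamma$. Its endpoint $c'$ is the state where it stops, or $\dagger$ if it is killed or if $c=\dagger$. A trip is *stationary* if its decisions depend only on the current state.

Let $w$ and $b$ be the laws of $c$ and $c'$ restricted to $\mathcal S$, and let $y$ be the occupancy of the trip. Write $y(s)=\sum_ay(s,a)$ and $(yP)(s')=\sum_{s,a}y(s,a)P(s'|s,a)$. Counting arrivals at $s$ gives

$$
y(s)+b(s)=w(s)+\gamma\,(yP)(s). \tag{2}
$$

**Lemma B.1.** *If finite nonnegative $y,b$ satisfy (2), some stationary trip has start law $w$, stop law $b$, and occupancy at most $y$. The occupancy equals $y$ if $\gamma<1$.*

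*Proof.* At $s$, stop or play $a$ with probabilities proportional to $b(s)$ and $y(s,a)$. The expected numbers of arrivals are the least nonnegative solution of a linear system, which $y+b$ also solves by (2). For $\gamma<1$, the solution is unique. For $\gamma=1$, the occupancy is at most $y$, so the trip stops almost surely. Its stop law is at most $b$ and has the same total mass. ∎

A stationary trip preserves the stop law, but it may pair starting points with endpoints in a harmful way. The next lemma controls this pairing. We write $K(c,c')$ for the endpoint kernel of a stationary trip.

**Lemma B.2.** *Let $\gamma<1$. Suppose that a trip from $c$ to $c'$ has occupancy at most $\bar x$, and that a bounded random variable $\theta$ is known at its start. Let $\phi:\mathcal S\cup\{\dagger\}\to[-\Lambda,0]$ satisfy $\phi(\dagger)=0$. Then some stationary trip with the same start law has occupancy at most $2\Lambda^2\bar x$ and satisfies*

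$$
\mathbb E\big(\theta-K\phi(c)\big)_+\le\mathbb E\big(\theta-\phi(c')\big)_++1/\Lambda .
$$

*Proof.* Maximize $\sum_sb(s)\phi(s)-\rho/\Lambda$ over nonnegative $(y,b,\rho)$ that satisfy (2) and $y\le\rho\bar x$. This linear program is bounded above by $0$. The given trip is feasible with $\rho=1$ and has value at least $-\Lambda-1/\Lambda$. So an optimum exists and has $\rho\le\Lambda^2+1$. Realize it through Lemma B.1.

Let $A$ be the event $\{\theta>K\phi(c)\}$. Run the given trip on $A$, and the stationary trip otherwise. This combination is feasible with $\rho+1$ in place of $\rho$. Optimality gives $\mathbb E[\mathbf 1_A(\phi(c')-K\phi(c))]\le1/\Lambda$. Adding $\mathbb E[\mathbf 1_A(\theta-\phi(c'))]$ to both sides proves the claim. ∎

**Proof of Theorem 4.3.** Let $\gamma=1-\beta$, let $\alpha$ be the initial distribution, and let $x$ be the occupancy of $\pi$. Then $x(s)=\alpha(s)+\gamma(xP)(s)$. We discard the states with $x(s)=0$. We may assume that $S$ exceeds a universal constant, since otherwise a stationary policy with occupancy $x$ suffices.

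*Step 1: A random time of the episode.* Define a probability measure on episodes with a marked time $t_0$ by

$$
\mathbb E^*[f]=\beta\,\mathbb E_\pi\sum_{t_0<L}f .
$$

Under this measure, $t_0$ has law $\beta\gamma^{t_0}$, and $L-t_0$ is an independent geometric length of mean $1/\beta$. The state $s_{t_0}$ has law $\nu(z)=\beta x(z)$.

If time $t$ is the $n$-th visit to $s_t$, let $u_t$ be the least number of the form $2^i/S$, with integer $i\ge0$, that is at least $\min\{1,\beta n\}$. We call $\iota_t=(s_t,u_t)$ the *item* at time $t$, and $u_t$ its *size*. Note that $\max\{\beta,1/S\}\le u_t<2$, and that there are at most $\Lambda$ sizes. An item $\iota$ of size $u_\iota<1$ occurs at most $u_\iota/\beta$ times in an episode.

The weights $(\beta N_z+1/S)/(\beta L+1)$ sum to at most $1$, and $u_t\le2(\beta N_{s_t}+1/S)$. Gibbs' inequality thus gives $F(h)\le\sum_{t<L}\log\big((2\beta L+2)/u_t\big)$. Since $\mathbb E[(\beta L)^2]\le2$, we get

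$$
\beta\,\mathbb E_\pi[F(h)]\le\mathbb E^*\log(1/u_{t_0})+O(1). \tag{3}
$$

Let $\nu_\iota$ be the law of $\iota_{t_0}$ under $\mathbb E^*$, and set

$$
p_\iota=\frac{\nu_\iota+S^{-2}}{u_\iota},\qquad\theta=\log p_{\iota_{t_0}}-1-2\log\Lambda .
$$

Since $\nu_\iota\le u_\iota$, we have $p_\iota\in[S^{-2}/2,\,2]$ and $\theta\le0$. Moreover, $\sum_\iota u_\iota p_\iota\le2$. The *class* of an item is $\lfloor\log p_\iota\rfloor$, and there are at most $\Lambda$ classes.

*Step 2: Landmarks.* Let $\tau_j=S^{j/\ell-1}$ for $0\le j\le\ell$. Draw independent uniform variables $\xi_\iota\in[0,1]$. Define the nested sets $\mathcal V_j=\{\iota:u_\iota\ge\xi_\iota\tau_j\}$ for $j<\ell$, and $\mathcal V_\ell=\emptyset$. The set $\mathcal V_0$ contains every item.

Let $n(t)$ count the times in $[t_0,t]$ whose item has the class of $\iota_{t_0}$. Let $t_j$ be the first $t\in[t_0,L)$ at which the item has this class and either $\iota_t\in\mathcal V_j$ or $\beta n(t)>\Lambda\tau_j$. Set $c_j=s_{t_j}$. If there is no such time, set $t_j=L$ and $c_j=\dagger$. For $j=0$ this recovers the marked time, and $t_0\le t_1\le\dots\le t_\ell$.

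For fixed landmarks, the stretch from $t_{j-1}$ to $t_j$ is a trip under $\mathbb E^*$. Its private randomness includes the earlier history and $t_0$, so $\theta$ is known at its start. We claim that

$$
\text{the occupancy of this trip is at most }\Lambda^2\tau_j\,x . \tag{4}
$$

Indeed, fix an episode and a time $t$. Distinct marked times $t_0\le t$ of one class give distinct positive values of $n(t)$, and $t<t_j$ requires $n(t)\le\Lambda\tau_j/\beta$. So at most $\Lambda^2\tau_j/\beta$ marked times use step $t$, each with weight $\beta$.

Let $w_j$ be the law of $c_j$ on $\mathcal S$, given the landmarks. For $j<\ell$ and $c\in\mathcal S$, let $\psi_j(c)$ be $\log(w_j(c)/\tau_j)$ clipped to $[-\Lambda,0]$. Set $\psi_\ell=-\Lambda$ on $\mathcal S$, and $\psi_j(\dagger)=0$ for all $j$. We claim that the landmarks can be fixed so that

$$
\sum_{j=0}^{\ell}\mathbb E^*\big(\theta-\psi_j(c_j)\big)_+=O(1). \tag{5}
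$$

The $j$-th integrand is at most $\Lambda$. Since $\iota_{t_j}$ and $\iota_{t_0}$ have the same class, it vanishes unless $c_j\ne\dagger$ and one of the following cases occurs.

- *The item $\iota_{t_j}$ is not in $\mathcal V_j$.* For $j=\ell$, this requires $L-t_0>\Lambda/\beta$, which has probability at most $e^{1-\Lambda}$. For $j<\ell$, condition on the marked episode, and consider the distinct items of the relevant class up to the first time that $\beta n(t)>\Lambda\tau_j$. None of them can be in $\mathcal V_j$. This is impossible if one has size at least $1$. Otherwise, their sizes sum to more than $\Lambda\tau_j$, so the probability over $\xi$ is at most $e^{-\Lambda}$.
- *The item $\iota=\iota_{t_j}$ is in $\mathcal V_j$, but $w_j(c_j)<\tau_jp_\iota/\Lambda^2$.* Given the landmarks, this has probability at most $\sum_{\iota\in\mathcal V_j}\tau_jp_\iota/\Lambda^2$. The mean of this sum over $\xi$ is at most $\sum_\iota u_\iota p_\iota/\Lambda^2\le2/\Lambda^2$.

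The left side of (5) thus has mean at most $(\ell+1)\Lambda(e^{1-\Lambda}+2/\Lambda^2)=O(1)$ over $\xi$, which proves the claim.

*Step 3: Stationary trips.* Set $\phi_\ell=\psi_\ell$. For $j=\ell,\dots,1$, apply Lemma B.2 to the $j$-th trip and the function $\phi_j$. By (4), we obtain a stationary trip with start law $w_{j-1}$, kernel $K_j$, and occupancy $\bar y_j\le2\Lambda^4\tau_jx$. Then set $\phi_{j-1}(\dagger)=0$ and, on $\mathcal S$,

$$
\phi_{j-1}=\max\big\{-\Lambda,\ \min\{\psi_{j-1},\ K_j\phi_j-1/\Lambda\}\big\}. \tag{6}
$$

Lemma B.2 gives

$$
\mathbb E^*\big(\theta-\phi_{j-1}(c_{j-1})\big)_+\le\mathbb E^*\big(\theta-\psi_{j-1}(c_{j-1})\big)_++\mathbb E^*\big(\theta-\phi_j(c_j)\big)_++2/\Lambda .
$$

Summing over $j$ and using (5), we obtain

$$
\mathbb E^*\big(\theta-\phi_0(s_{t_0})\big)_+=O(1). \tag{7}
$$

*Step 4: The policy.* Define

$$
\varepsilon_j=\frac1{2\Lambda^6\tau_j},\qquad y_j=\varepsilon_j\bar y_j,\qquad y_0=x-\sum_{j=1}^{\ell}y_j,\qquad\lambda(s)=y_0(s)+\sum_{j=1}^{\ell}\varepsilon_jw_{j-1}(s).
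$$

Since $y_j\le x/\Lambda^2$ for $j\ge1$, we have $y_0\ge(1-1/\Lambda)x$.

The agent starts *free*. When it is free at $s$, it does one of the following.

- With probability $y_0(s,a)/\lambda(s)$, it plays $a$, and it is free at the next state.
- With probability $\varepsilon_jw_{j-1}(s)/\lambda(s)$, it starts the $j$-th stationary trip, and it becomes free where that trip stops. A trip of length zero takes no time and leads to a new draw.

Let $m_t=j$ if $a_t$ is played within trip $j$, and $m_t=0$ otherwise. The law of $a_t$ depends only on $(s_t,m_t)$, and that of $m_{t+1}$ only on $(m_t,s_{t+1})$. This defines an $(\ell+1)$-state policy $\pi'$.

Let $J$ be the transition kernel between successive free positions, with $\dagger$ standing for the end of the episode. Subtracting the equations (2) of the trips, scaled by $\varepsilon_j$, from the equation for $x$ gives $\lambda=\alpha+\lambda J$ on $\mathcal S$. Every row of $J$ puts positive mass on $\dagger$, so this system has a unique solution. Hence $\lambda(s)$ is the expected number of times the agent is free at $s$. It follows that memory state $j$ has occupancy $y_j$, and that $\pi'$ has occupancy $x$.

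*Step 5: Few returns.* Let $G(z)$ be the expected number of visits of the chain $J$ to $z$ when started at $z$, and set $\varrho(z)=G(z)/\lambda(z)$. We claim that

$$
\varrho(z)\le4\Lambda^{10}S^{1/\ell}e^{-\phi_0(z)}\qquad\text{whenever }\phi_0(z)>-\Lambda. \tag{8}
$$

Let $f(s)$ be the probability that the chain $J$ hits $z$ from $s$, with $f(z)=1$ and $f(\dagger)=0$. The function $f-Jf$ equals $1/G(z)$ at $z$ and vanishes elsewhere. Since $\lambda J\le\lambda$ on $\mathcal S$, expanding the square gives

$$
\sum_{s\in\mathcal S}\ \sum_{s'\in\mathcal S\cup\{\dagger\}}\lambda(s)J(s,s')\big(f(s)-f(s')\big)^2\le2\sum_s\lambda(s)f(s)\,(f-Jf)(s)=\frac2{\varrho(z)} . \tag{9}
$$

Write $v=\phi_0(z)$, and suppose that $c\in\mathcal S$ has $\phi_{j-1}(c)\ge v$. By (6), we have $w_{j-1}(c)\ge\tau_{j-1}e^v$ and $K_j\phi_j(c)\ge v+1/\Lambda$. As $\phi_j-v\le\Lambda$, the latter implies $K_j(c,\{\phi_j\ge v\})\ge\Lambda^{-2}$. Therefore,

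$$
\lambda(c)\,J(c,\{\phi_j\ge v\})\ge\frac{\varepsilon_j\tau_{j-1}e^v}{\Lambda^2}=\frac{e^v}{2\Lambda^8S^{1/\ell}}=:\sigma .
$$

By (9), some $c'$ with $\phi_j(c')\ge v$ has $|f(c)-f(c')|\le\sqrt{2/(\sigma\varrho(z))}$. Iterating from $z$, we reach $\dagger$ in at most $\ell$ steps, because $\phi_\ell=-\Lambda$ on $\mathcal S$. Thus $1\le\ell\sqrt{2/(\sigma\varrho(z))}$, which proves (8).

*Step 6: Entropy.* Let $X_z$ count the steps that an episode of $\pi'$ spends in configuration $(z,0)$. Its mean is $y_0(z)$. After any such step, the expected number of further ones is at most $G(z)y_0(z)/\lambda(z)\le x(z)\varrho(z)$. So $\mathbb E[X_z^2]\le y_0(z)(1+2x(z)\varrho(z))$. Jensen's inequality for the size-biased law of $X_z$ yields

$$
\mathbb E\big[X_z\log(\beta X_z)\big]\le y_0(z)\log\big(\beta+2\nu(z)\varrho(z)\big).
$$

Set $\eta(z)=\min\{1,\ \beta+2\nu(z)\varrho(z)\}$. The empirical entropy of the states is at least that of the configurations minus $\log(\ell+1)$. Dropping nonnegative terms, we have

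$$
F(h)\ge\sum_{z:\,\eta(z)<1}X_z\log\frac{\beta L}{\beta X_z}-L\log(\ell+1).
$$

Since $\beta L'\log(\beta L)\ge-1$ whenever $0\le L'\le L$, it follows that

$$
\beta\,\mathbb E_{\pi'}[F(h)]\ge(1-1/\Lambda)\,\mathbb E^*\log\frac1{\eta(s_{t_0})}-O(\log\Lambda). \tag{10}
$$

Finally, writing $z=s_{t_0}$ and $\iota=\iota_{t_0}$, we have

$$
\log\eta(z)\le\log u_\iota+\log\frac{\nu(z)}{\nu_\iota}+\big(\theta-\phi_0(z)\big)_++\frac{\log S}{\ell}+O(\log\Lambda). \tag{11}
$$

To see this, note that $\nu(z)\ge\nu_\iota$. If $\phi_0(z)>-\Lambda$, then (11) follows from (8), from $e^{-\theta}\le e\Lambda^2u_\iota/\nu_\iota$, and from $\beta\le u_\iota$. If $\phi_0(z)=-\Lambda$, it follows from $\eta\le1$ and from $\log u_\iota+\theta+\Lambda\ge-1-2\log\Lambda$, which holds because $u_\iota p_\iota\ge S^{-2}$.

The mean of $\log(\nu(z)/\nu_\iota)$ is the conditional entropy of the size given the state, which is at most $\log\Lambda$. We average (11), use (7), and substitute into (10). Since $\log(1/u_{t_0})\le\Lambda$, the factor $1-1/\Lambda$ costs at most $1$. Comparing the result with (3) completes the proof. ∎

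**From Episodes to a Fixed Horizon.** For $h=h^1\oplus\dots\oplus h^k$, the standard bounds on the entropy of a mixture give

$$
\sum_iF(h^i)\le F(h)\le\sum_iF(h^i)+|h|\log k . \tag{12}
$$

In particular, two prefixes of one trajectory, of lengths $L$ and $T$, satisfy

$$
|F(h_L)-F(h_T)|\le|L-T|\log S+\max\{L,T\}\log2 . \tag{13}
$$

Fix an integer $1\le k\le\Lambda^2$. If $T\le k$, the regret is at most $\log k=O(\log\log S)$, so we assume $T>k$ and set $\beta=k/T$. Extend an optimal policy arbitrarily past time $T$, and cut its trajectory into consecutive episodes $h^1,h^2,\dots$ of independent geometric lengths. Let $\alpha_i$ be the law of the first state of $h^i$. Each $h^i$ is an episode of some policy started from $\alpha_i$.

The first $k$ episodes have total length with mean $T$ and variance at most $T^2/k$. By (12) and (13),

$$
\mathcal E^*\le\bar F+\frac{\log S}{\sqrt k}+\log k+O(1),\qquad\text{where }\bar F=\frac1k\sum_{i=1}^k\beta\,\mathbb E[F(h^i)]. \tag{14}
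$$

The state that follows an episode with occupancy $x$ has law $\beta\,xP$. Hence Theorem 4.3 preserves this law.

**Proof of Theorem 4.1.** We may assume $D\le T$, since the bound is trivial otherwise. Take $k=\Lambda^2$ and $\ell=\min\{M-3,\Lambda\}$. Apply Theorem 4.3 to the episode $h^i$ with $i$ uniform in $\{1,\dots,k\}$. This episode starts from $\bar\alpha=\frac1k\sum_{i=1}^k\alpha_i$ and is followed by a state of law $\bar\alpha'=\frac1k\sum_{i=2}^{k+1}\alpha_i$. These two laws are within $1/k$ in total variation.

By sampling a target and travelling to it, one can pass from $\mu$ to $\bar\alpha$ in expected time at most $D$. With a maximal coupling, one can pass from $\bar\alpha'$ to $\bar\alpha$ in expected time at most $D/k$. Lemma B.1 with $\gamma=1$ makes both trips stationary without increasing their expected lengths.

Our policy runs the first trip, and then alternates compressed episodes with the second trip. It ends each episode with its own coin of bias $\beta$. It uses $\ell+3\le M$ memory states, and every episode starts with law $\bar\alpha$. The $k$-th episode ends at a time $L$ with $\mathbb E|L-T|\le T/\Lambda+2D$. By (12) and (13), the value of the policy is at least

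$$
\bar F-\Big(\frac1\ell+\frac{2D}T\Big)\log S-O(\log\log S).
$$

Comparing this with (14) proves the theorem. ∎

### B.3. Proofs of Section 5

**Proof of Theorem 5.1, Upper Bound.** The case $M=1$ is trivial. Otherwise, take $\ell=\min\{\lfloor(M/2)^{1/3}\rfloor,\Lambda\}$ and $k=\ell^2$. Apply Theorem 4.3 separately to $h^1,\dots,h^k$.

Run the compressed policies in order, advancing to the next one with probability $\beta$ after each step, and keep the last one forever. This uses $k(\ell+1)\le M$ memory states. By induction, the $i$-th episode starts with law $\alpha_i$. For the analysis, we end the last episode with the same coin. By (12) and (13), the value is at least $\bar F-2(\log S)/\ell-O(\log\log S)$. By (14), the regret is at most $3(\log S)/\ell+O(\log\log S)$. ∎

**Proof of Theorem 5.1, Lower Bound.** We may assume that $S$ is large. Let $n=\lfloor(S-2)/3\rfloor$ and $T=4n$. The initial state $o$ has two actions. *Wait* leads to a uniformly random one of $n$ lobby states, and from there back to $o$. *Go* leads through a one-way corridor of $2n$ states into an absorbing state. Let $\tau\le\infty$ be the number of waits.

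At most $3n-\min\{|\tau-n|,n\}$ of the $T$ steps are spent in the lobby or in the corridor. Grouping the states into their four kinds gives

$$
H(d_h)\le\log4+\frac{3n-\min\{|\tau-n|,n\}}{4n}\log(2n).
$$

The policy with $\tau=n$ spends $3n-1$ steps there. At each of them, the total count of the current state has mean at most $2$. By Jensen's inequality, $\mathcal E^*\ge\frac{3n-1}{4n}\log(2n)$. Thus every policy has regret at least

$$
\tfrac14\log(2n)\;\mathbb E\min\{|\tau/n-1|,1\}-O(1). \tag{15}
$$

Under an $M$-state policy, the memory at successive visits to $o$ is a Markov chain on $[M]$ that is absorbed at step $\tau+1$. Run this chain in continuous time at rate $n$, and let $Y\le\infty$ be its absorption time. Given $\tau\le2n$, the mean of $|Y-\tau/n|$ is $O(n^{-1/2})$. Therefore,

$$
\delta:=\mathbb E\min\{|Y-1|,1\}\le\mathbb E\min\{|\tau/n-1|,1\}+O(n^{-1/2}).
$$

By (15), it suffices to show that $\delta\ge c/\sqrt M$. We may assume $\delta\le1/4$, so that $\mathbb E[e^{-Y}]\ge e^{-1}-\delta>1/10$.

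Condition the chain on being absorbed before an independent exponential time of mean $1$. By the Doob transform, the result is a Markov chain with $M'\le M$ transient states. Its absorption time $Y'$ satisfies

$$
\mathbb E|Y'-1|=\frac{\mathbb E\big[|Y-1|\,e^{-Y};\,Y<\infty\big]}{\mathbb E[e^{-Y}]}\le10\,\delta .
$$

Erlang majorization gives $\mathbb E|Y'-1|\ge\mathbb E|Z-1|$ for an Erlang variable $Z$ of order $M'$. Whatever the mean of $Z$, the density of $\log Z$ is at most $(M'/e)^{M'}/(M'-1)!\le\sqrt{M/(2\pi)}$. Hence $|\log Z|\ge1/(2\sqrt M)$ with probability at least $1/2$. This gives $\mathbb E|Z-1|=\Omega(M^{-1/2})$, and so $\delta\ge c/\sqrt M$. ∎
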